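\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leak}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Lower Bounds for the MMSE under Repeated Gaussian Releases: A Dimension-Free Composition Theorem for Estimation-Theoretic Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In estimation-theoretic privacy, a release is safe if the minimum mean-square error (MMSE) in estimating a private attribute $Y$ from it is close to the variance of $Y$. We study what remains of this guarantee when the same feature $X$ is released $m$ times with independent Gaussian noise of standard deviation $\sigma$. Let $|Y|\leq1$, and let $X$ have an arbitrary distribution on a set $S\subset\R^{d}$. We prove that if one release lowers the MMSE by at most $\epsilon$, then $m$ releases lower it by at most $e^{C(1+\kappa)}\epsilon^{c/m}$. Here $c$ and $C$ are absolute constants, and $\kappa$ is the largest MMSE in denoising an $S$-valued signal, in units of the noise variance, over noise levels in $[\sigma/\sqrt{m},64\sigma]$. Neither the ambient dimension nor the diameter of $S$ appears. For example, $\kappa=O(\log N)$ for any $N$ points.

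We also prove three converses. For every $S$ and $m\geq1600$, composition can fail unless $\epsilon$ is exponentially small in the same quantity, taken over a narrower range of noise levels. For $S=\R^{d}$ and $m$ above an absolute constant, the required value of $\log(1/\epsilon)$ has exact order $md$. Finally, $\kappa$ cannot be replaced by the entropy of $X$: one release can leak an amount that is doubly exponentially small in this entropy while $64$ releases reveal $Y$.
\end{abstract}

\section{Introduction}

Personal data are seldom disclosed only once. A feature vector $X$, such as a biometric template or a learned embedding, may be requested by several parties. Suppose that $X$ is correlated with a private attribute $Y$, and that each request is answered with $X^{\sigma}=X+\sigma Z$ for a fresh standard Gaussian vector $Z$. Each answer gives a Markov chain $Y-X-X^{\sigma}$. An adversary who collects $m$ answers can average them, and then faces the noise level $\sigma/\sqrt{m}$.

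Estimation-theoretic privacy \cite{asoodeh} expresses its guarantees as lower bounds for the minimum mean-square error (MMSE) in estimating $Y$ from the disclosed data. Diaz, Kairouz and Sankar \cite{diaz} showed how to obtain such bounds from samples, and observed that their method appears to be effective only when the noise is large. Repetition moves a system out of this regime. One therefore needs to know what a lower bound at one noise level implies at a smaller one.

For differential privacy, composition theorems settle the corresponding question \cite{kairouz}. Notions that protect an attribute do not compose in general \cite{kifer}. For example, let $X$ consist of two independent uniform signs, let $Y$ be their product, and let a mechanism disclose a random coordinate of $X$ with its index. One release is independent of $Y$, while two releases determine $Y$ with probability $1/2$. Gaussian noise shows a similar effect when $X$ is a codeword of a wiretap code \cite{wyner,ling}.

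In this work, we prove a composition theorem for the Gaussian mechanism that makes no regularity assumption on the data. Let $\Leak(s)=\Var(Y)-\mmse(Y|X^{s})$ be the leakage at noise level $s$. If $|Y|\leq1$ and $X$ takes values in $S\subset\R^{d}$, then
\begin{equation}
\label{eq:Intro}
\Leak(\sigma/\sqrt{m})\leq e^{C(1+\kappa)}\Leak(\sigma)^{c/m},\qquad
\kappa=\sup_{\sigma/\sqrt{m}\leq s\leq64\sigma}\ \sup_{X'\in S}\frac{\mmse(X'|X'+sZ)}{s^{2}},
\end{equation}
where $c,C>0$ are absolute constants. The effective dimension $\kappa$ is at most $d$. It is $O(\log N)$ for any set of $N$ points and $O(k\log(ed/k))$ for the set of $k$-sparse vectors, however far apart the points may be. Thus, a leakage of $\epsilon$ protects $Y$ for a number of releases proportional to $\log(1/\epsilon)/(1+\kappa)$.

We complement \eqref{eq:Intro} with three converses.
\begin{itemize}
\item For every $S$ and $m\geq1600$, the requirement that $\epsilon$ be exponentially small in the effective dimension is necessary, with the supremum taken over $[\sigma/\sqrt{m},\sigma/40]$.
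\item For $S=\R^{d}$ and $m$ above an absolute constant, the required value of $\log(1/\epsilon)$ is of order $md$.
\item The supremum over all distributions on $S$ cannot be dropped. The entropy of $X$, its mutual information with the releases, and its own MMSE all fail as replacements for $\kappa$.
\end{itemize}

The paper proceeds as follows. Section~\ref{Section:Setting} defines the leakage and the effective dimension. Section~\ref{Section:MMSE} contains the lower bounds for the MMSE. They follow from an inequality for Gaussian convolutions of signed measures, which is our main technical result and is proved in Section~\ref{Section:General}. Section~\ref{Section:Converse} presents the converses, and Section~\ref{Section:Summary} lists what remains open.

\textbf{Related Work.} The sample-based bounds of \cite{diaz} and of Welfert \textit{et al.} \cite{welfert} concern the noise level at which the samples were sanitized. The closest comparison between noise levels that we know follows from Klartag and Putterman \cite{klartagputterman}; see also \cite{klartagordentlich}. If $X$ is log-concave, then $\log\Leak(s)$ is convex in $s^{2}$, so $\Leak(\sigma/\sqrt{m})\leq\Leak(\sigma)^{1/m}$. Baliga \cite{baliga} recently proved a related approximate monotonicity for the relative entropy between laws with bounded curvature and bounded posterior covariance. Our converses show that, without assumptions of this kind, a prefactor like the one in \eqref{eq:Intro} is unavoidable.

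In analytic terms, \eqref{eq:Intro} is a stability estimate for the backward heat equation. Deriving such estimates from analyticity in time is classical \cite{krein}, and Theorem~\ref{Theorem:FiniteDim} is an instance of that method. It costs a factor exponential in $d$, which comes from the $L^{1}$-norm of the heat kernel at complex times. Inverse inequalities for Gaussian mixtures are known with constants that depend on the dimension \cite{nguyen}, or on the number of atoms and the radius of the support \cite{doss}. For mixtures with $N$ components, estimates polynomial in $N$ are known when the separation is a large multiple of $\sigma\sqrt{\log N}$ \cite{regev}, and for smaller separations in dimension $O(\log N)$ \cite{qiao}. To our knowledge, no earlier bound covers arbitrary supports at a cost determined only by their denoising risk.

Our proof continues the numerator of the posterior mean analytically in the signal amplitude, for a fixed realization of the feature and the noise. It then controls the continuation through fractional moments. We also use the link between estimation risk and local packing numbers, which goes back to Le Cam and Birg\'e \cite{birge}; see \cite{neykov} for the Gaussian sequence model. The converses draw on random and lattice wiretap codes \cite{wyner,ling}, and on dual polynomials for the OR function and their use in secret sharing \cite{spalek,bogdanov}.

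\textbf{Notation.} We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm, and $\varphi_{s}$ for the density of $\mathcal{N}(0,s^{2}I_{d})$. The total variation norm of a signed measure $\nu$ is $\|\nu\|=|\nu|(\R^{d})$, and $\|\cdot\|_{1}$ is the norm of $L^{1}(\R^{d})$. A set is $r$-separated if distinct points are at distance at least $r$. The set $S$ is always nonempty and Borel. Logarithms are natural, and $H$ is the Shannon entropy. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Problem Setting and Preliminaries}
\label{Section:Setting}

This section expresses the leakage in terms of a signed measure and records the properties of the effective dimension that we need.

\subsection{Estimation-Theoretic Privacy}

Let $X\in\R^{d}$ and $Y\in[-1,1]$ be jointly distributed. For $s>0$, let $X^{s}\coloneqq X+sZ$, where $Z\sim\mathcal{N}(0,I_{d})$ is independent of $(X,Y)$. We write $\mmse(U|V)\coloneqq\inf_{h}\E|U-h(V)|^{2}$, and we define the leakage by
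\begin{equation}
\Leak(s)\coloneqq\Var(Y)-\mmse(Y|X^{s})=\Var\big(\E[Y|X^{s}]\big).
\end{equation}
The condition $\Leak(s)\leq\epsilon\Var(Y)$ is the $\epsilon$-weak estimation privacy of \cite{asoodeh}.

For a finite signed measure $\nu$, let
\begin{equation}
A_{\nu}(s)\coloneqq\|\nu\ast\varphi_{s}\|_{1}.
\end{equation}
Both $\Leak$ and $A_{\nu}$ are non-increasing in $s$. The choice $\nu(B)=\E[(Y-\E Y)\mathbf{1}_{X\in B}]$ gives $\|\nu\|\leq\E|Y-\E Y|\leq1$ and $A_{\nu}(s)=\E\big|\E[Y|X^{s}]-\E Y\big|$. Hence, for this $\nu$,
\begin{equation}
\label{eq:Sandwich}
A_{\nu}(s)^{2}\leq\Leak(s)\leq2A_{\nu}(s).
\end{equation}

\subsection{Repeated Use of the Additive Gaussian Mechanism}

Consider the releases $X+\sigma Z_{1},\ldots,X+\sigma Z_{m}$ with independent noise vectors. Their average is a sufficient statistic for $(X,Y)$, so the MMSE given all of them is $\mmse(Y|X^{\sigma/\sqrt{m}})$. We allow $m$ to be any real number in $[1,\infty)$. This covers unequal noise levels $\sigma_{i}$, for which $m=\sum_{i}\sigma^{2}/\sigma_{i}^{2}$. Our lower bounds also apply to releases $Q_{i}X+\sigma Z_{i}$ with adaptively chosen matrices of operator norm at most $1$, since these can be simulated from plain releases.

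\subsection{Effective Dimension}

\begin{definition}
The effective dimension of $S\subset\R^{d}$ at noise level $s$ is
\begin{equation}
\kappa_{S}(s)\coloneqq\frac{1}{s^{2}}\sup_{X\in S}\mmse(X|X^{s}),
\end{equation}
where the supremum is over all distributions on $S$. We let $\kappa_{S}[s_{1},s_{2}]\coloneqq\sup_{s_{1}\leq s\leq s_{2}}\kappa_{S}(s)$.
\end{definition}

This is a worst-case version, at positive noise, of the MMSE dimension of Wu and Verd\'u \cite{wuverdu}. The worst-case risk of any estimator on $S$ bounds $s^{2}\kappa_{S}(s)$ from above, which gives the following standard estimates.

\begin{proposition}
\label{Prop:Examples}
For every $s>0$, we have $\kappa_{S}(s)\leq d$. If $S$ lies in a ball of radius $\rho$, then $\kappa_{S}(s)\leq\rho^{2}/s^{2}$. If $S$ lies in a union of $N$ affine subspaces of dimension at most $k$, then $\kappa_{S}(s)\leq C(1+k+\log N)$.
\end{proposition}

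\begin{proof}
For the first two claims, estimate $X$ by $X^{s}$ and by the center of the ball. For the third, let $\hat{x}$ be a point of the union $\bigcup_{j}V_{j}$ nearest to $x+sZ$. Then $|\hat{x}-x|^{2}\leq2sZ\cdot(\hat{x}-x)$, so $|\hat{x}-x|\leq2s\max_{j}|\Pi_{j}Z|$, where $\Pi_{j}$ projects onto the span of $V_{j}-x$. Since $\E e^{|\Pi_{j}Z|^{2}/4}\leq2^{(k+1)/2}$, Jensen's inequality gives $\E\max_{j}|\Pi_{j}Z|^{2}\leq4\log(N2^{(k+1)/2})$.
\end{proof}

Let $M_{S}(\rho)$ be the largest size of a $(\rho/2)$-separated subset of $S$ contained in a closed ball of radius $\rho$.

\begin{lemma}
\label{Lemma:Fano}
If $s^{2}\kappa_{S}(s)\leq\rho^{2}/32$, then $\log M_{S}(\rho)\leq\rho^{2}/s^{2}+2\log2$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on such a subset, of size $M$. Comparison with a Gaussian centered at the center of the ball gives $I(X;X^{s})\leq\rho^{2}/(2s^{2})$. By Markov's inequality, $\E[X|X^{s}]$ is at distance less than $\rho/4$ from $X$ with probability at least $1/2$, and in that case it identifies $X$. Fano's inequality gives $\frac{1}{2}\log M\leq I(X;X^{s})+\log2$.
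\end{proof}

\begin{lemma}
\label{Lemma:Counting}
Let $r>0$ and $h,\beta\geq0$. Assume that $\log M_{S}(\rho)\leq h+\beta\rho^{2}$ for all $\rho\geq r$. Then an $r$-separated subset of $S$ has at most $(4\rho/r)^{2h}e^{6\beta\rho^{2}}$ points in any closed ball of radius $\rho\geq r$.
\end{lemma}

\begin{proof}
The part of $S$ in a closed ball of radius $\rho'$ is covered by $M_{S}(\rho')$ open balls of radius $\rho'/2$. Let $i=\lceil\log_{2}(\rho/r)\rceil$, and apply this with $\rho'=2^{i}r,\ldots,2r,r$. Each of the resulting open balls of radius $r/2$ contains at most one point of the separated set. The logarithm of their number is at most $h(i+1)+\frac{4}{3}\beta4^{i}r^{2}\leq h\log_{2}(4\rho/r)+6\beta\rho^{2}$.
\end{proof}

\section{MMSE Lower Bounds}
\label{Section:MMSE}

We give two lower bounds for the MMSE after $m$ releases. Both use only information about a single release, and both are deduced from the results of Section~\ref{Section:General}.

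\subsection{Bounds Based on the Leakage of One Release}

\begin{theorem}
\label{Theorem:Composition}
Let $\sigma>0$ and $m\geq1$. Assume that $|Y|\leq1$, that $X$ takes values in $S\subset\R^{d}$, and that $\mmse(Y|X^{\sigma})\geq\Var(Y)-\epsilon$. Then, with $\kappa=\kappa_{S}[\sigma/\sqrt{m},64\sigma]$,
\begin{equation}
\label{eq:Composition}
\mmse(Y|X^{\sigma/\sqrt{m}})\geq\Var(Y)-e^{C(1+\kappa)}\epsilon^{c/m}.
\end{equation}
Furthermore, if $\epsilon\leq e^{-\gamma md}$ for some $\gamma\geq1$, then
\begin{equation}
\label{eq:CompositionRd}
\mmse(Y|X^{\sigma/\sqrt{m}})\geq\Var(Y)-2\left(\gamma e^{1-\gamma}\right)^{d/2}.
\end{equation}
\end{theorem}

\begin{proof}
The measure $\nu$ in \eqref{eq:Sandwich} is concentrated on $S$ and satisfies $A_{\nu}(\sigma)\leq\sqrt{\epsilon}$. Bound $A_{\nu}(\sigma/\sqrt{m})$ by Theorem~\ref{Theorem:Main} or by Theorem~\ref{Theorem:FiniteDim}, and apply \eqref{eq:Sandwich} again.
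\end{proof}

By Proposition~\ref{Prop:Examples}, the prefactor in \eqref{eq:Composition} is at most $(2N)^{C}$ if $X$ takes $N$ values, and at most $(ed/k)^{Ck}$ if $X$ is $k$-sparse. The explicit bound \eqref{eq:CompositionRd} is preferable when $d$ is small.

\begin{remark}
\label{Remark:Exponent}
The exponent in \eqref{eq:Composition} has the optimal order in $m$. Let $d=1$, $X\sim\mathcal{N}(0,v)$ and $Y=\cos(\omega X)$. As $v\to\infty$, a direct computation gives $\Leak(s)\to\frac{1}{2}e^{-\omega^{2}s^{2}}$ and $A_{\nu}(s)\to\frac{2}{\pi}e^{-\omega^{2}s^{2}/2}$. Taking $\omega$ large rules out any exponent above $1/m$, for either quantity.
\end{remark}

\subsection{Bounds Based on a Model of One Release}

The leakage need not be small for our method to apply. Suppose that an auditor has fitted a model $(\bar{X},\bar{Y})$ to sanitized samples. The next theorem shows that its accuracy at the observed noise level certifies the MMSE at smaller noise levels.

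\begin{theorem}
\label{Theorem:Model}
Let $\sigma>0$, $m\geq1$ and $\epsilon\leq1$. Assume that $X$ and $\bar{X}$ take values in $S$, that $|Y|,|\bar{Y}|\leq1$, and that the laws of $(X^{\sigma},Y)$ and $(\bar{X}^{\sigma},\bar{Y})$ are within total variation distance $\epsilon$. Then, with $\kappa=\kappa_{S}[\sigma/\sqrt{m},64\sigma]$,
\begin{equation}
\left|\mmse(Y|X^{\sigma/\sqrt{m}})-\mmse(\bar{Y}|\bar{X}^{\sigma/\sqrt{m}})\right|\leq e^{C(1+\kappa)}\epsilon^{c/m}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p_{s}(x)=\E\varphi_{s}(x-X)$ and $f_{s}(x)=\E[Y\varphi_{s}(x-X)]$, and define $\bar{p}_{s},\bar{f}_{s}$ in the same way. Then $\mmse(Y|X^{s})=\E Y^{2}-\int f_{s}^{2}/p_{s}$. On the convex set $\{|f|\leq p,\ p>0\}$, the partial derivatives of $f^{2}/p$ are bounded by $2$ and $1$. Hence the two MMSEs at noise level $s$ differ by at most
\begin{equation}
\epsilon+2\|f_{s}-\bar{f}_{s}\|_{1}+\|p_{s}-\bar{p}_{s}\|_{1}.
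\end{equation}
Each of $(f_{s}-\bar{f}_{s})/2$ and $(p_{s}-\bar{p}_{s})/2$ has the form $\nu\ast\varphi_{s}$, with $\nu$ concentrated on $S$, $\|\nu\|\leq1$ and $A_{\nu}(\sigma)\leq\epsilon$. The claim follows from Theorem~\ref{Theorem:Main}.
\end{proof}

The set $S$ need not be known. For instance, if $X$ and $\bar{X}$ each take at most $N$ values, we may let $S$ be the union of their supports. The error is then at most $(2N)^{C}\epsilon^{c/m}$.

\section{A General Bound for Gaussian Convolutions}
\label{Section:General}

We now bound $A_{\nu}(\sigma/\sqrt{m})$ in terms of $A_{\nu}(\sigma)$. We begin with the short argument that depends on $d$.

\subsection{$d$-Dimensional Bound}

\begin{theorem}
\label{Theorem:FiniteDim}
Let $\nu$ be a signed measure on $\R^{d}$ with $\|\nu\|\leq1$, and let $\sigma>0$ and $m,\gamma\geq1$. If $A_{\nu}(\sigma)\leq e^{-\gamma md/2}$, then
\begin{equation}
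A_{\nu}(\sigma/\sqrt{m})\leq\left(\gamma e^{1-\gamma}\right)^{d/2}.
\end{equation}
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. For $\re z>0$, let $G_{z}(x)=(2\pi z)^{-d/2}e^{-|x|^{2}/(2z)}$. These kernels form a convolution semigroup, and $\|G_{z}\|_{1}=(|z|/\re z)^{d/2}$. Given a measurable $g$ with $|g|\leq1$, the function $\Phi(z)=z^{-d/2}\int g\,(\nu\ast G_{z})$ is holomorphic and satisfies $|\Phi(z)|\leq(\re z)^{-d/2}$.

Let $\delta=1/(\gamma m)$. On the line $\re z=1+\delta$, we have $G_{z}=G_{1}\ast G_{z-1}$ and $|z-1|\leq|z|$, so $|\Phi(z)|\leq\delta^{-d/2}e^{-\gamma md/2}$. The three-lines theorem on the strip $\delta\leq\re z\leq1+\delta$ gives
\begin{equation}
m^{-d/2}|\Phi(1/m)|\leq(m\delta)^{-d/2}e^{-(1/m-\delta)\gamma md/2}=\left(\gamma e^{1-\gamma}\right)^{d/2}.
\end{equation}
The supremum of the left-hand side over $g$ is $A_{\nu}(1/\sqrt{m})$.
\end{proof}

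For fixed $d$ and $m$, this bound equals $A_{\nu}(\sigma)^{1/m}$ up to a logarithmic factor. By Remark~\ref{Remark:Exponent}, this exponent is exact.

\subsection{Dimension-Free Extension}

The factor $\|G_{z}\|_{1}$ is exponential in $d$ even when $\nu$ is a single atom. The preceding proof therefore cannot benefit from the structure of $S$, and we use a different analytic family.

\begin{theorem}
\label{Theorem:Main}
There are absolute constants $c,C>0$ with the following property. Let $\nu$ be a signed measure concentrated on $S\subset\R^{d}$ with $\|\nu\|\leq1$. For all $\sigma>0$ and $m\geq1$,
\begin{equation}
A_{\nu}(\sigma/\sqrt{m})\leq e^{C(1+\kappa)}A_{\nu}(\sigma)^{c/m},\qquad\kappa=\kappa_{S}[\sigma/\sqrt{m},64\sigma].
\end{equation}
\end{theorem}

We may assume that $\sigma=1$, $m>1$ and $\nu\neq0$. Let $P=|\nu|/\|\nu\|$, so that $|\nu|\leq P$. Draw $X\sim P$ and $Z\sim\mathcal{N}(0,I_{d})$ independently. On the sector $\Sigma=\{a\in\mathbb{C}\setminus\{0\}:|\arg a|<\pi/4\}$, define the random functions
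\begin{align}
F(a)&\coloneqq\int\exp\left(a\,(u-X)\cdot Z-\frac{a^{2}}{2}|u-X|^{2}\right)\nu(\mathrm{d}u),\\
D(a)&\coloneqq\int\exp\left((\re a)\,(u-X)\cdot Z-\frac{\re(a^{2})}{2}|u-X|^{2}\right)P(\mathrm{d}u).
\end{align}
Since $\re(a^{2})>0$ on $\Sigma$, the integrands are bounded in $u$, locally uniformly in $a$. Hence $F$ is holomorphic, $D$ is positive and continuous, and $|F|\leq D$. For real $a$, the ratio $\eta(a)\coloneqq F(a)/D(a)$ is the value of $(\nu\ast\varphi_{1/a})/(P\ast\varphi_{1/a})$ at $X+Z/a$. This point has density $P\ast\varphi_{1/a}$, so
\begin{equation}
\label{eq:Representation}
|\eta(a)|\leq1\qquad\text{and}\qquad\E|\eta(a)|=A_{\nu}(1/a),\qquad a>0.
\end{equation}

For complex $a$, we use the parameters
\begin{equation}
\alpha(a)\coloneqq\frac{(\re a)^{2}}{\re(a^{2})}\geq1,\qquad s(a)\coloneqq\frac{\re a}{\re(a^{2})}.
\end{equation}
The integrand of $D(a)$ is the likelihood ratio of $u$ against $X$ at noise level $s(a)$, raised to the power $\alpha(a)$. The mean of $D(a)$ may be infinite. However, its moment of order $1/(8\alpha(a))$ is controlled by local packing numbers. To state this, let
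\begin{equation}
K\coloneqq1+\kappa,\qquad r\coloneqq\sqrt{32K/m}.
\end{equation}
Choose a maximal $r$-separated set $\{x_{j}\}\subset S$, and partition $S$ into Borel cells $S_{j}$ whose points are within distance $r$ of $x_{j}$. Let $p_{j}=P(S_{j})$, and let $p(X)$ be the mass of the cell containing $X$. It is positive almost surely.

\begin{lemma}
\label{Lemma:Moments}
There is an absolute constant $C_{1}$ such that, for every $a\in\Sigma$ with $s(a)\leq2$ and $|a|^{2}\leq4m$,
\begin{equation}
\label{eq:Fractional}
\E\left[\left(\frac{D(a)}{p(X)}\right)^{1/(8\alpha(a))}\right]\leq B(a)\coloneqq\left(e+m\,s(a)^{2}\right)^{C_{1}K}.
\end{equation}
In addition, $\E[p(X)/D(\sqrt{m})]\leq e^{128K}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{Appendix:Moments}.
\end{proof}

The next lemma propagates smallness from the interval $[1/2,1]$ to the point $\sqrt{m}$. To give this interval a weight of order $1/m$, the contour has to approach the boundary of $\Sigma$, where $\alpha$ is unbounded. A lens-shaped contour does so while keeping the average of $\alpha$ bounded.

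\begin{lemma}
\label{Lemma:Lens}
For every $m>1$, there is a probability measure $\mu$ with compact support in $\Sigma$ such that:
\begin{enumerate}
\item[(i)] $\log|f(\sqrt{m})|\leq\int\log|f|\,\mathrm{d}\mu$ for every holomorphic $f$ on $\Sigma$;
\item[(ii)] $\theta\coloneqq\mu([1/2,1])$ satisfies $1/(26m)\leq\theta\leq1/m$;
\item[(iii)] $s(a)\leq2$ and $|a|^{2}\leq4m$ on the support of $\mu$;
\item[(iv)] $\int\alpha(a)\log(e+m\,s(a)^{2})\,\mu(\mathrm{d}a)\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{Appendix:Lens}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Theorem:Main}}]
Fix a realization of $(X,Z)$ and apply Lemma~\ref{Lemma:Lens}(i) to $F$. We have $|F|=|\eta|D$ on $[1/2,1]$ and $|F|\leq D$ elsewhere. Therefore,
\begin{equation}
\label{eq:Pathwise}
\log|\eta(\sqrt{m})|\leq\int_{[1/2,1]}\log|\eta|\,\mathrm{d}\mu+\int\log\frac{D}{p(X)}\,\mathrm{d}\mu+\log\frac{p(X)}{D(\sqrt{m})}.
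\end{equation}
Let $\tau=\int8\alpha\,\mathrm{d}\mu$. By Lemma~\ref{Lemma:Lens}(iv), $8\leq\tau\leq C$. Define
\begin{equation}
U\coloneqq\frac{1}{\theta}\int_{[1/2,1]}|\eta|\,\mathrm{d}\mu,\qquad
V\coloneqq\int\frac{(D/p(X))^{1/(8\alpha)}}{B}\,\frac{8\alpha}{\tau}\,\mathrm{d}\mu,\qquad
W\coloneqq\frac{p(X)}{D(\sqrt{m})}.
\end{equation}
By \eqref{eq:Representation} and the monotonicity of $A_{\nu}$, we have $\E U\leq A_{\nu}(1)$. By Lemma~\ref{Lemma:Moments} and Lemma~\ref{Lemma:Lens}(iii), we have $\E V\leq1$ and $\E W\leq e^{128K}$.

Jensen's inequality bounds the first integral in \eqref{eq:Pathwise} by $\theta\log U$. Applied to the probability measure $(8\alpha/\tau)\,\mathrm{d}\mu$, it bounds the second by
\begin{equation}
\tau\log V+\int8\alpha\log B\,\mathrm{d}\mu\leq\tau\log V+CK,
\end{equation}
where we used Lemma~\ref{Lemma:Lens}(iv) again. Thus $|\eta(\sqrt{m})|\leq e^{CK}U^{\theta}V^{\tau}W$. Let $t=1/(\theta+\tau+1)$, and note that $c\leq t\leq1$. Since $|\eta|\leq1$, H\"older's inequality gives
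\begin{equation}
A_{\nu}(1/\sqrt{m})\leq\E|\eta(\sqrt{m})|^{t}\leq e^{CK}(\E U)^{\theta t}(\E V)^{\tau t}(\E W)^{t}\leq e^{CK}A_{\nu}(1)^{\theta t}.
\end{equation}
The theorem follows because $\theta t\geq c/m$ and $A_{\nu}(1)\leq1$.
\end{proof}

Theorem~\ref{Theorem:Main} also limits how much Gaussian noise can hide on a finite alphabet, in any dimension.

\begin{corollary}
If $\nu$ is a signed measure on a $\Delta$-separated set of $N$ points, then, for every $\sigma>0$,
\begin{equation}
\|\nu\ast\varphi_{\sigma}\|_{1}\geq(2N)^{-C\left(1+\sigma^{2}\log(2N)/\Delta^{2}\right)}\|\nu\|.
\end{equation}
\end{corollary}

\begin{proof}
Take $\|\nu\|=1$ and $s=\min\{\sigma,\Delta/\sqrt{8\log(4N)}\}$. At noise level $s$, nearest-point decoding fails with probability at most $Ne^{-\Delta^{2}/(8s^{2})}\leq1/4$ for each atom. Testing against the sign of the decoded atom gives $A_{\nu}(s)\geq1/2$. Now apply Theorem~\ref{Theorem:Main} with $m=\sigma^{2}/s^{2}$, and use Proposition~\ref{Prop:Examples} with $k=0$.
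\end{proof}

\section{Composition Thresholds}
\label{Section:Converse}

We next examine how small the leakage of one release has to be. Define the composition threshold of $S$ by
\begin{equation}
T_{S}(\sigma,m)\coloneqq\sup\left\{\log\frac{1}{\Leak(\sigma)}:X\in S,\ |Y|\leq1,\ \Leak(\sigma/\sqrt{m})\geq\frac{1}{2}\right\},
\end{equation}
with $\sup\emptyset=0$. A leakage below $e^{-T_{S}(\sigma,m)}$ guarantees that $m$ releases leak less than $1/2$.

\subsection{Arbitrary Feature Sets}

\begin{theorem}
\label{Theorem:EverySet}
Let $S\subset\R^{d}$ and $s>0$ be such that $\kappa_{S}(s)\geq C$. Then there are a random variable $X$, uniform on a finite subset of $S$, and a uniform sign $Y$, which is a function of $X$, such that
\begin{equation}
\label{eq:EverySetPair}
\Leak(40s)\leq e^{-c\kappa_{S}(s)}\qquad\text{and}\qquad\mmse(Y|X^{s})\leq e^{-c\kappa_{S}(s)}.
\end{equation}
Consequently, for every $S$, $\sigma>0$ and $m\geq1600$,
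\begin{equation}
\label{eq:TwoSided}
c\,\kappa_{S}[\sigma/\sqrt{m},\sigma/40]-C\leq T_{S}(\sigma,m)\leq Cm\left(1+\kappa_{S}[\sigma/\sqrt{m},64\sigma]\right).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{Appendix:EverySet}.
\end{proof}

Thus, for a fixed number $m\geq1600$ of releases, the effective dimension determines the threshold of every feature set, up to constants and to the range of noise levels. The sets on which composition is cheap are those whose points can already be denoised accurately.

\subsection{Unrestricted Features}

The factor $m$ in \eqref{eq:TwoSided} cannot be improved in general.

\begin{theorem}
\label{Theorem:Euclidean}
There are absolute constants $c,m_{0}>0$ such that, for all $d\geq1$, $\sigma>0$ and $m\geq m_{0}$,
\begin{equation}
c\,md\leq T_{\R^{d}}(\sigma,m)\leq6md.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{Appendix:Euclidean}.
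\end{proof}

\subsection{Features of Bounded Entropy}

For features on $N$ points, Theorem~\ref{Theorem:Composition} asks for $\log(1/\epsilon)$ of order $m\log N$. One might expect that $\log N$ can be replaced by $H(X)$. In fact, the requirement becomes exponential in $H(X)$.

\begin{theorem}
\label{Theorem:Entropy}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] For every large $N$, there are a discrete $X\in\R^{N}$ and a uniform sign $Y$ such that $H(X)\leq C\log N$, $\E|X|^{2}\leq C\sigma^{2}\log N$, and
\begin{equation}
\Leak(\sigma)\leq\exp\left(-N^{1/16}\right),\qquad\mmse(Y|X^{\sigma/8})\leq4/N.
\end{equation}
\item[(ii)] Let $X$ be discrete with finite entropy, and let $|Y|\leq1$, $\delta\in(0,1)$ and $m,\gamma\geq1$. If $\Leak(\sigma)\leq\exp(-\gamma me^{H(X)/\delta})$, then $\Leak(\sigma/\sqrt{m})\leq8\delta+2(\gamma e^{1-\gamma})^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
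See Appendix~\ref{Appendix:Entropy}.
\end{proof}

In part (i), both $I(X;X^{s})$ and $\mmse(X|X^{s})/s^{2}$ are $O(\log N)$ for all $s\geq\sigma/8$. None of these quantities, nor $H(X)$, can therefore take the place of $\kappa$ in \eqref{eq:Composition}. In the example, rare features of large norm cancel the low-order moments of the typical ones.

\section{Summary and Final Remarks}
\label{Section:Summary}

We have shown that estimation-theoretic privacy of a bounded attribute composes under repeated Gaussian releases of one feature, whatever its distribution (Theorem~\ref{Theorem:Composition}). The cost is exponential in the worst-case denoising risk of the feature set, and it involves neither the ambient dimension nor the diameter. The same inequality turns an accurate model of one release into bounds for the MMSE at smaller noise levels (Theorem~\ref{Theorem:Model}). Theorems~\ref{Theorem:EverySet}--\ref{Theorem:Entropy} show that the exponential cost is necessary for every feature set when $m\geq1600$, that the dependence on $m$ has the right order for $\R^{d}$, and that entropy cannot replace the effective dimension.

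Three points remain open.
\begin{itemize}
\item The two sides of \eqref{eq:TwoSided} differ by a factor $m$ and use different ranges of noise levels. We do not determine the growth of $T_{S}(\sigma,m)$ in $m$ for a general set $S$.
\item In fixed dimension, the best exponent for $A_{\nu}$ is exactly $1/m$. For the MMSE leakage, we only show that it lies between $1/(2m)$ and $1/m$.
\item We have not optimized the constants in Theorem~\ref{Theorem:Main}, and they are too large for numerical use. Theorem~\ref{Theorem:FiniteDim} is explicit but depends on $d$.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{Lemma:Moments}}
\label{Appendix:Moments}

We first bound a Gaussian sum over the points $x_{j}$.

\begin{lemma}
\label{Lemma:GaussianSum}
For all $x\in\R^{d}$ and $0<s\leq2$, we have $\sum_{j}e^{-|x_{j}-x|^{2}/(64s^{2})}\leq(e+ms^{2})^{CK}$.
\end{lemma}

\begin{proof}
For $\rho\geq r$, the noise level $s'=\min\{64,\rho/\sqrt{32K}\}$ lies in $[1/\sqrt{m},64]$ and satisfies $s'^{2}\kappa_{S}(s')\leq\rho^{2}/32$. Lemma~\ref{Lemma:Fano} gives $\log M_{S}(\rho)\leq34K+\rho^{2}/4096$. Let $n(\rho)$ be the number of $x_{j}$ within distance $\rho$ of $x$. By Lemma~\ref{Lemma:Counting}, for all $\rho\geq0$,
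\begin{equation}
n(\rho)\leq\left(4+4\rho/r\right)^{68K}\exp\left(6(\rho^{2}+r^{2})/4096\right).
\end{equation}
Take $\rho=8s\sqrt{t}$ with $t\geq0$. Then $6\rho^{2}/4096\leq3t/8$ and $(1+\rho/r)^{2}\leq4(1+ms^{2})(1+t/K)$. Since $r^{2}\leq32K$ and $(1+t/K)^{34K}\leq C^{K}e^{t/8}$, we obtain
\begin{equation}
n(8s\sqrt{t})\leq C^{K}(1+ms^{2})^{34K}e^{t/2}.
\end{equation}
The sum in the statement equals $\int_{0}^{\infty}n(8s\sqrt{t})e^{-t}\,\mathrm{d}t$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lemma:Moments}}]
Write $\lambda=\re a$, $b=\re(a^{2})$, $s=s(a)$ and $q=1/(8\alpha(a))$. Then
\begin{equation}
\label{eq:Identities}
q\lambda=\frac{1}{8s},\qquad qb=\frac{1}{8s^{2}},\qquad qb\leq q\lambda^{2}=\frac{b}{8}\leq\frac{m}{2}.
\end{equation}
Condition on $X=x\in S_{i}$, and let $D_{j}$ be the contribution of $S_{j}$ to $D(a)$. For $u\in S_{j}$, write $u-x=v+y(u)$, where $v=x_{j}-x_{i}$ and $|y(u)|\leq2r$. Since $|u-x|^{2}\geq|v|^{2}/2-4r^{2}$,
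\begin{equation}
D_{j}\leq\exp\left(\lambda v\cdot Z-\frac{b|v|^{2}}{4}+2br^{2}\right)J,\qquad J\coloneqq\int_{S_{j}}e^{\lambda y(u)\cdot Z}P(\mathrm{d}u).
\end{equation}
We have $\E_{Z}J\leq p_{j}e^{2\lambda^{2}r^{2}}$. As $2q\leq1$, the Cauchy--Schwarz and Jensen inequalities give $\E_{Z}[e^{q\lambda v\cdot Z}J^{q}]\leq e^{q^{2}\lambda^{2}|v|^{2}}(\E_{Z}J)^{q}$. Together with \eqref{eq:Identities} and $mr^{2}=32K$, this yields
\begin{equation}
\E_{Z}D_{j}^{q}\leq p_{j}^{q}\exp\left(\frac{|v|^{2}}{64s^{2}}-\frac{|v|^{2}}{32s^{2}}+2mr^{2}\right)=p_{j}^{q}\,e^{64K}e^{-|x_{i}-x_{j}|^{2}/(64s^{2})}.
\end{equation}
Now use $D(a)^{q}\leq\sum_{j}D_{j}^{q}$ and average over $X$. Since $p_{i}^{1-q}p_{j}^{q}\leq p_{i}+p_{j}$,
\begin{equation}
\E\left[\left(\frac{D(a)}{p(X)}\right)^{q}\right]\leq e^{64K}\sum_{i,j}(p_{i}+p_{j})e^{-|x_{i}-x_{j}|^{2}/(64s^{2})}\leq2e^{64K}(e+ms^{2})^{CK},
\end{equation}
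where the last step is Lemma~\ref{Lemma:GaussianSum}. This proves \eqref{eq:Fractional}.

For the second claim, keep only the cell $S_{i}$ containing $x$. Let $\bar{y}$ be the mean of $u-x$ under $P(\cdot\,|S_{i})$, so that $|\bar{y}|\leq2r$. Jensen's inequality gives $D(\sqrt{m})\geq p_{i}\exp(\sqrt{m}\,\bar{y}\cdot Z-2mr^{2})$. Hence $\E_{Z}[p_{i}/D(\sqrt{m})]\leq e^{4mr^{2}}=e^{128K}$.
\end{proof}

\section{Proof of Lemma~\ref{Lemma:Lens}}
\label{Appendix:Lens}

We use three standard facts about harmonic measure \cite[Ch.~4]{ransford}. It is conformally invariant. It increases with the domain on common parts of the boundary. Finally, if $f$ is holomorphic near the closure of a bounded, simply connected domain, then $\log|f|$ at an interior point is at most its boundary average with respect to the harmonic measure seen from that point.

Let $a_{0}=1/2$ and $a_{1}=2\sqrt{m}-1/2$, and define
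\begin{equation}
g(a)\coloneqq\frac{a-a_{0}}{a_{1}-a},\qquad\Lambda\coloneqq g^{-1}(\Sigma),\qquad\Omega\coloneqq\Lambda\setminus(a_{0},1].
\end{equation}
The set $\Lambda$ is a lens with vertices $a_{0}$ and $a_{1}$. The function $\zeta=g^{2}$ maps it conformally onto the right half-plane, and $\zeta(\sqrt{m})=1$. Let $\mu$ be the harmonic measure of $\Omega$ seen from $\sqrt{m}$.

\emph{Proof of (i) and (iii).} Writing $g=g(a)$, we have
\begin{equation}
\label{eq:Mobius}
a=\frac{a_{0}+a_{1}g}{1+g},\qquad a-a_{0}=\frac{a_{1}-a_{0}}{1+1/g},\qquad\frac{1}{a}-\frac{1}{a_{1}}=\frac{a_{1}-a_{0}}{a_{1}(a_{0}+a_{1}g)}.
\end{equation}
The sector $\Sigma$ is preserved by inversion and by the addition of positive numbers. Hence every $a\in\overline{\Lambda}$ satisfies $a\in a_{0}+\overline{\Sigma}$ and $1/a\in1/a_{1}+\overline{\Sigma}$. In particular, $\overline{\Lambda}\subset\Sigma$, which gives (i).

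If $w\in w_{0}+\overline{\Sigma}$ with $w_{0}>0$, then
\begin{equation}
\re(w^{2})\geq(\re w)^{2}-(\re w-w_{0})^{2}\geq w_{0}\re w.
\end{equation}
The choice $w=a$ gives $s(a)\leq2$. Since $\alpha(a)$ depends only on $|\arg a|$, the choice $w=1/a$ gives
\begin{equation}
\label{eq:AlphaBound}
1\leq\alpha(a)=\alpha(1/a)\leq a_{1}\re(1/a)\leq a_{1}/|a|.
\end{equation}
Thus $|a|\leq a_{1}\leq2\sqrt{m}$, and (iii) follows.

\emph{Proof of (ii).} The function $\zeta$ sends the slit $(a_{0},1]$ to $(0,\zeta_{0}]$, where $\zeta_{0}=(4\sqrt{m}-3)^{-2}\in[1/(16m),1/m]$. The map $\zeta\mapsto\sqrt{\zeta^{2}-\zeta_{0}^{2}}$ sends the slit half-plane onto the right half-plane. It takes the two sides of the slit to $\mathrm{i}[-\zeta_{0},\zeta_{0}]$, and the point $1$ to $\sqrt{1-\zeta_{0}^{2}}$. The harmonic measure of a half-plane is a Cauchy distribution, so
\begin{equation}
\theta=\frac{2}{\pi}\arcsin\zeta_{0}\in\left[\frac{2\zeta_{0}}{\pi},\zeta_{0}\right]\subset\left[\frac{1}{26m},\frac{1}{m}\right].
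\end{equation}

\emph{Proof of (iv).} On the slit, $\alpha=1$ and $s\leq2$. Its contribution is at most $m^{-1}\log(e+4m)\leq C$.

On $\partial\Lambda$, we have $s(a)=\alpha(a)/\re a\leq\sqrt{2}\,\alpha(a)/|a|$. Since $m\leq a_{1}^{2}$, \eqref{eq:AlphaBound} gives $m\,s(a)^{2}\leq2(a_{1}/|a|)^{4}$. The integrand in (iv) is therefore at most $C(a_{1}/|a|)^{3/2}$. By \eqref{eq:Mobius} and $\re g\geq0$, we have $a_{1}/|a|\leq1+1/|g|=1+|\zeta|^{-1/2}$. On $\partial\Lambda$, the measure $\mu$ is dominated by the harmonic measure of $\Lambda$, under which $\zeta=\mathrm{i}y$ with $y$ standard Cauchy. The contribution of $\partial\Lambda$ is thus at most
\begin{equation}
C\int_{\R}\left(1+|y|^{-1/2}\right)^{3/2}\frac{\mathrm{d}y}{1+y^{2}},
\end{equation}
which is a finite absolute constant. \qed

\section{Proof of Theorem~\ref{Theorem:EverySet}}
\label{Appendix:EverySet}

By scaling, take $s=1$. Let $\kappa=\kappa_{S}(1)$ and $r=\sqrt{\kappa/8}$.

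\begin{lemma}
\label{Lemma:Packing}
If $\kappa>256$, then $\log M_{S}(\rho)>\rho^{2}/768$ for some $\rho\geq r$.
\end{lemma}

\begin{proof}
Assume otherwise, and let $\{x_{j}\}$ be a maximal $r$-separated subset of $S$. By Lemma~\ref{Lemma:Counting}, it has at most $e^{\rho^{2}/128}$ points in any ball of radius $\rho\geq r$. Estimate $x\in S$ by the point $x_{j}$ nearest to $x+Z$.

Let $\rho_{j}=|x_{j}-x|$, and fix $i$ with $\rho_{i}\leq r$. If a point with $\rho_{j}\geq2r$ is chosen, then $2Z\cdot(x_{j}-x_{i})\geq\rho_{j}^{2}-\rho_{i}^{2}\geq3\rho_{j}^{2}/4$. Since $|x_{j}-x_{i}|\leq3\rho_{j}/2$, this event has probability at most $e^{-\rho_{j}^{2}/32}$. The risk is therefore at most
\begin{equation}
4r^{2}+\sum_{j:\rho_{j}\geq2r}\rho_{j}^{2}e^{-\rho_{j}^{2}/32}\leq\frac{\kappa}{2}+64\sum_{j:\rho_{j}\geq2r}e^{-\rho_{j}^{2}/64}\leq\frac{\kappa}{2}+64\int_{0}^{\infty}e^{t/2}e^{-t}\,\mathrm{d}t=\frac{\kappa}{2}+128.
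\end{equation}
This bound is uniform in $x\in S$ and smaller than $\kappa$, which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Theorem:EverySet}}]
Let $\kappa$ be large, and take $\rho$ from Lemma~\ref{Lemma:Packing}. Choose a $(\rho/2)$-separated set $u_{1},\ldots,u_{M}\in S$ within distance $\rho$ of some point $u_{0}$, where $M$ is even and $\frac{1}{2}e^{\rho^{2}/768}\leq M\leq e^{\rho^{2}/768}$. Let $X$ be uniform on this set. Given signs $\xi_{1},\ldots,\xi_{M/2}$, let $Y=\xi_{l}$ when $X=u_{2l-1}$ and $Y=-\xi_{l}$ when $X=u_{2l}$.

At noise level $1$, nearest-point decoding fails with probability at most $Me^{-\rho^{2}/32}\leq e^{-\rho^{2}/64}$. Hence $\mmse(Y|X^{1})\leq4e^{-\rho^{2}/64}$ for every choice of signs.

Let $\nu$ be the measure in \eqref{eq:Sandwich}, and let $\phi_{j}=\varphi_{40}(\cdot-u_{j})$. By the Cauchy--Schwarz inequality, $A_{\nu}(40)^{2}\leq\int(\nu\ast\varphi_{40})^{2}/\phi_{0}$. Also, $\int\phi_{j}^{2}/\phi_{0}\leq e^{\rho^{2}/1600}$. For independent uniform signs,
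\begin{equation}
\E_{\xi}A_{\nu}(40)^{2}\leq\frac{1}{M^{2}}\sum_{l=1}^{M/2}\int\frac{(\phi_{2l-1}-\phi_{2l})^{2}}{\phi_{0}}\leq\frac{e^{\rho^{2}/1600}}{M}\leq2e^{-\rho^{2}/1536}.
\end{equation}
Fix signs that achieve this bound. Then \eqref{eq:EverySetPair} follows from \eqref{eq:Sandwich} and $\rho^{2}\geq\kappa/8$.

The lower bound in \eqref{eq:TwoSided} follows by applying \eqref{eq:EverySetPair} to each $s\in[\sigma/\sqrt{m},\sigma/40]$ with $\kappa_{S}(s)\geq C$, since $\Leak$ is non-increasing. The upper bound follows from \eqref{eq:Composition}.
\end{proof}

\section{Proof of Theorem~\ref{Theorem:Euclidean}}
\label{Appendix:Euclidean}

The upper bound follows from \eqref{eq:CompositionRd} with $\gamma=6$, because $2(6e^{-5})^{1/2}<1/2$.

For the lower bound, take $\sigma=1$. By the Conway--Thompson theorem \cite[Ch.~II, Thm.~9.5]{milnor}, for every $d$ there is a self-dual lattice $\Gamma\subset\R^{d}$ whose shortest nonzero vector $v$ has length $\lambda\geq c\sqrt{d}$. Let $\beta=8\sqrt{d/m}/\lambda$. Draw $U$ uniformly from the set $\Gamma_{R}$ of lattice points in the ball of radius $R$ about the origin, and let
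\begin{equation}
X=\beta U,\qquad Y=(-1)^{U\cdot v}.
\end{equation}

The values of $X$ are $8\sqrt{d/m}$-separated. At noise level $1/\sqrt{m}$, decoding fails only if $|Z|^{2}\geq16d$, which has probability at most $1/16$. Hence $\mmse(Y|X^{1/\sqrt{m}})\leq1/4$.

At noise level $1$, Poisson summation gives
\begin{equation}
f(x)\coloneqq\sum_{u\in\Gamma}(-1)^{u\cdot v}\varphi_{1}(x-\beta u)=\beta^{-d}\sum_{k\in\Gamma+v/2}e^{-2\pi^{2}|k|^{2}/\beta^{2}}e^{2\pi\mathrm{i}k\cdot x/\beta}.
\end{equation}
Let $f_{R}$ be the first sum restricted to $\Gamma_{R}$, so that $\E|\E[Y|X^{1}]|=\|f_{R}\|_{1}/|\Gamma_{R}|$. As $R\to\infty$, the function $f_{R}$ differs in $L^{1}$ by $o(R^{d})$ from the restriction of $f$ to the ball of radius $\beta R$. Moreover, $|\Gamma_{R}|$ is asymptotic to the volume of the ball of radius $R$. Therefore,
\begin{equation}
\label{eq:LatticeSum}
\limsup_{R\to\infty}\E\big|\E[Y|X^{1}]\big|\leq\sum_{k\in\Gamma+v/2}e^{-2\pi^{2}|k|^{2}/\beta^{2}}.
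\end{equation}

The coset $\Gamma+v/2$ is $\lambda$-separated. Its points have norm at least $\lambda/2$, because $2k$ is a nonzero lattice vector. By a volume comparison, at most $(j+2)^{d}$ of them have norm in $[j\lambda/2,(j+1)\lambda/2)$. Since $\lambda^{2}/\beta^{2}=\lambda^{4}m/(64d)\geq c\,md$, the right-hand side of \eqref{eq:LatticeSum} is at most $\sum_{j\geq1}(j+2)^{d}e^{-cj^{2}md}$. For $m\geq m_{0}$ and large $R$, we obtain $\E|\E[Y|X^{1}]|\leq e^{-cmd}\leq1/2$.

This quantity bounds both $\Leak(1)$ and $|\E Y|$. Thus $\Leak(1)\leq e^{-cmd}$, while $\Leak(1/\sqrt{m})\geq3/4-1/4=1/2$. \qed

\section{Proof of Theorem~\ref{Theorem:Entropy}}
\label{Appendix:Entropy}

By scaling, take $\sigma=1$.

\emph{Proof of (i).} Let $n=\lfloor N^{1/16}\rfloor$. For $0\leq i\leq n$, let $\psi_{i}$ be proportional to $1/\prod_{0\leq l\leq n,\,l\neq i}(i^{4}-l^{4})$, normalized so that $\sum_{i}|\psi_{i}|=1$. These are the weights of a divided difference, so
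\begin{equation}
\label{eq:Annihilate}
\sum_{i=0}^{n}\psi_{i}\,Q(i^{4})=0\qquad\text{for every polynomial $Q$ of degree less than $n$.}
\end{equation}
Recall that $\prod_{l\geq1}(1-x^{4}/l^{4})=\sin(\pi x)\sinh(\pi x)/(\pi x)^{2}$. For $1\leq i\leq n$, this gives
\begin{equation}
\label{eq:Weights}
|\psi_{i}|\leq\frac{|\psi_{i}|}{|\psi_{0}|}=\prod_{1\leq l\leq n,\,l\neq i}\left|1-\frac{i^{4}}{l^{4}}\right|^{-1}\leq\prod_{l\geq1,\,l\neq i}\left|1-\frac{i^{4}}{l^{4}}\right|^{-1}=\frac{4\pi i}{\sinh(\pi i)}.
\end{equation}

Draw $J=i$ with probability $|\psi_{i}|$, and let $Y=\mathrm{sign}(\psi_{J})$. By \eqref{eq:Annihilate}, $\E Y=0$. Given $J$, draw a uniform subset $E$ of $\{1,\ldots,N\}$ of size $J^{4}\leq N^{1/4}$. Let $X=\rho\mathbf{1}_{E}$, where $\rho^{2}=\frac{1}{4}\log N$. By \eqref{eq:Weights}, $\E J^{4}\leq C$ and $H(J)\leq C$. Hence $\E|X|^{2}\leq C\log N$ and $H(X)\leq H(J)+\E J^{4}\log N\leq C\log N$.

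At noise level $1/8$, thresholding each coordinate at $\rho/2$ recovers $E$, and hence $Y$, except with probability $Ne^{-8\rho^{2}}=1/N$. Thus $\mmse(Y|X^{1/8})\leq4/N$.

Let $\nu$ be the measure in \eqref{eq:Sandwich}, and let $(E',Y')$ be an independent copy of $(E,Y)$. With $w=e^{\rho^{2}}-1\leq N^{1/4}$, the Cauchy--Schwarz inequality gives
\begin{equation}
A_{\nu}(1)^{2}\leq\int\frac{(\nu\ast\varphi_{1})^{2}}{\varphi_{1}}=\E\left[YY'(1+w)^{|E\cap E'|}\right]=\sum_{B\subset\{1,\ldots,N\}}w^{|B|}\left(\E[Y\mathbf{1}_{B\subset E}]\right)^{2}.
\end{equation}
If $|B|=\ell$, then $\E[Y\mathbf{1}_{B\subset E}]=\sum_{i}\psi_{i}\binom{i^{4}}{\ell}/\binom{N}{\ell}$. This vanishes for $\ell<n$ by \eqref{eq:Annihilate}, and it is at most $N^{-3\ell/4}$ in absolute value for every $\ell$. Therefore, for large $N$,
\begin{equation}
A_{\nu}(1)^{2}\leq\sum_{\ell\geq n}N^{\ell}N^{\ell/4}N^{-3\ell/2}\leq2N^{-n/4}.
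\end{equation}
By \eqref{eq:Sandwich}, $\Leak(1)\leq3N^{-n/8}\leq\exp(-N^{1/16})$ for large $N$.

\emph{Proof of (ii).} There are at most $e^{H(X)/\delta}$ atoms of probability at least $e^{-H(X)/\delta}$, and by Markov's inequality they carry mass at least $1-\delta$. They lie in a linear subspace of dimension $k$ with $1\leq k\leq e^{H(X)/\delta}$. Let $\nu$ be the measure in \eqref{eq:Sandwich}, and let $\nu'$ be its image under the orthogonal projection onto this subspace. Then $\|\nu-\nu'\|\leq4\delta$ and $\|\nu'\|\leq1$.

The value of $A_{\nu'}(s)$ is the same whether it is computed in the subspace or in $\R^{d}$, and it is at most $A_{\nu}(s)$. In particular, $A_{\nu'}(1)\leq\sqrt{\Leak(1)}\leq e^{-\gamma mk/2}$. Theorem~\ref{Theorem:FiniteDim}, applied in dimension $k$, gives $A_{\nu}(1/\sqrt{m})\leq4\delta+(\gamma e^{1-\gamma})^{1/2}$. The claim follows from \eqref{eq:Sandwich}. \qed

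\begin{thebibliography}{99}

\bibitem{asoodeh} S.~Asoodeh, F.~Alajaji, and T.~Linder, ``Privacy-aware MMSE estimation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

\bibitem{diaz} M.~Diaz, P.~Kairouz, and L.~Sankar, ``Lower bounds for the MMSE via neural network estimation and their applications to privacy,'' arXiv:2108.12851, 2021.

\bibitem{kairouz} P.~Kairouz, S.~Oh, and P.~Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.

\bibitem{kifer} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, no.~1, 2014.

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.

\bibitem{ling} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

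\bibitem{welfert} M.~Welfert, N.~Stromberg, M.~Diaz, and L.~Sankar, ``Lower bounds on the MMSE of adversarially inferring sensitive features,'' arXiv:2505.09004, 2025.

\bibitem{klartagputterman} B.~Klartag and E.~Putterman, ``Spectral monotonicity under Gaussian convolution,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~32, no.~5, 2023.

\bibitem{klartagordentlich} B.~Klartag and O.~Ordentlich, ``The strong data processing inequality under the heat flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.

\bibitem{baliga} K.~Baliga, ``Learning a distribution can be exponentially easier than learning its score,'' arXiv:2612.27425, 2026.

\bibitem{krein} S.~G. Krein and O.~I. Prozorovskaya, ``Analytic semigroups and incorrect problems for evolutionary equations,'' \emph{Soviet Math. Dokl.}, vol.~1, 1960.

\bibitem{nguyen} X.~Nguyen, ``Convergence of latent mixing measures in finite and infinite mixture models,'' \emph{Ann. Statist.}, vol.~41, no.~1, 2013.

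\bibitem{doss} N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou, ``Optimal estimation of high-dimensional Gaussian location mixtures,'' \emph{Ann. Statist.}, vol.~51, no.~1, 2023.

\bibitem{regev} O.~Regev and A.~Vijayaraghavan, ``On learning mixtures of well-separated Gaussians,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2017.

\bibitem{qiao} M.~Qiao, G.~Guruganesh, A.~S. Rawat, A.~Dubey, and M.~Zaheer, ``A Fourier approach to mixture learning,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2022.

\bibitem{birge} L.~Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, 1983.

\bibitem{neykov} M.~Neykov, ``On the minimax rate of the Gaussian sequence model under bounded convex constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~2, 2023.

\bibitem{spalek} R.~\v{S}palek, ``A dual polynomial for OR,'' arXiv:0803.4516, 2008.

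\bibitem{bogdanov} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.

\bibitem{wuverdu} Y.~Wu and S.~Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{milnor} J.~Milnor and D.~Husemoller, \emph{Symmetric Bilinear Forms}. Springer, 1973.

\end{thebibliography}

\end{document}
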